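# ON THE POST DIMENSION REDUCTION INFLUENCE FUNCTION: AN ELEMENTARY PROOF AND TWO CORRECTIONS

Claude

*Autonomous unpublished manuscript*

Kim, Li, Yu and Li (2020) gave a formula for the influence function of an estimator computed from estimated sufficient predictors, for differentiable functionals and distinct nonzero eigenvalues. Their proof imports the derivative of the inverse square root of a matrix and the derivative of an eigenvector. We give a short proof that needs neither. We standardize the predictors by a matrix that is linear in the contamination level, and read off the existence and the value of the derivative together. The only spectral theory used is the spectral theorem and the min–max formula. The published statement needs two corrections, and we give a counterexample for each. One matrix product must be reversed, and the chain rule in the last step requires more than the separate differentiability that is assumed. Under the original hypotheses, we show that the corrected formula holds if and only if a certain mixed difference is negligible. In particular, it holds whenever the estimation functional is jointly differentiable.

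*MSC2020 subject classifications.* Primary 62G08; secondary 62H99, 15A18.

*Key words and phrases.* Central subspace, generalized eigenvector, influence function, sufficient dimension reduction, two-step estimation.

**1. Introduction.** Sufficient dimension reduction (SDR) replaces a $p$-dimensional predictor $X$ by $q$ linear combinations $\eta^{\mathsf T}X$ that retain all of its information about a response $Y$, in the sense that

$$Y\perp\!\!\!\perp X\mid\eta^{\mathsf T}X. \tag{1.1}$$

Sliced inverse regression (Li [8]) and many of its successors estimate the columns of $\eta$ by eigenvectors of a symmetric matrix $\Lambda$ relative to the covariance matrix $\Sigma$ of $X$; see Li [7]. A model is then fitted to the reduced data, and the fitted parameter inherits error from both steps. Theorem 1 of Kim, Li, Yu and Li [6] expresses the influence function of this parameter through the influence functions of the two steps. Their confidence intervals and tests all rest on that theorem. Earlier, Prendergast [11] studied influence functions for the reduction step alone. More recently, Shi et al. [13] carried out a similar two-step analysis for fair prediction.

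The substance of the theorem is the differentiation of the eigenvectors, and there are two established routes to it. The proof in [6] passes to $\Sigma^{-1/2}\Lambda\Sigma^{-1/2}$. It quotes the derivative of $\Sigma^{-1/2}$ from Li [7] and the eigenvector expansion from Zhu and Fang [14]. The other route differentiates the generalized eigenvalue equation itself, as in Fox and Kapoor [1]; see Romanazzi [12] for influence functions obtained by perturbing that equation. This calculation presupposes that the eigenpair is differentiable. Differentiability is usually proved by the implicit function theorem (Magnus [9]) or by contour integration (Kato [5]). Greenbaum, Li and Overton [2] present both methods.

In this article, we avoid these preliminaries. The idea is that standardization only has to be correct to first order. Under contamination of size $\varepsilon$, we standardize by $\Sigma_0^{-1/2}+\varepsilon U$, where $U$ solves the linear system already visible in the formula to be proved. This gives an ordinary eigenvalue equation with error $o(\varepsilon)$, which we solve by taking coordinates in the unperturbed eigenbasis. That last step is classical. The closest version we know is Lemma 5.1 of Hall and Horowitz [3], together with the use of Pythagoras' theorem before their (5.16). Transformations accurate to first order are also a familiar device in perturbation theory. Our contribution is to combine the two, so that one short calculation proves differentiability and produces the matrices of [6].

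The theorem cannot be proved exactly as printed, because in that form it is false. A factor $I_p\otimes\Lambda_0\Sigma_0^{-1/2}$ should read $I_p\otimes\Sigma_0^{-1/2}\Lambda_0$. Also, the chain rule is applied to a function of two arguments that is assumed differentiable only in each argument separately. We keep the original hypotheses and prove an expansion with one explicit extra term. That term is negligible under the joint differentiability that the chain rule requires, and its negligibility is necessary for the formula. Thus every case in which the corrected formula is true under the original hypotheses is covered.

Section 2 contains the theorem, its complete proof and the resulting asymptotic distribution. Section 3 gives conditions for joint differentiability when the model is fitted by estimating equations. Section 4 shows that both corrections are needed, and Section 5 concludes.

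**2. General framework and main result.** We first recall the setting of [6], and then prove the theorem.

2.1. *Reduction, estimation and composite functionals.* Let $F_0$ be the distribution of $(X,Y)$. Fix a point $(x,y)$ of the sample space and put $F_\varepsilon=(1-\varepsilon)F_0+\varepsilon\delta_{xy}$. A functional $R$ has influence function $R^\star=R^\star(x,y)$ if

$$R(F_\varepsilon)=R(F_0)+\varepsilon R^\star+o(\varepsilon)\qquad\text{as }\varepsilon\downarrow0 .$$

A subscript $0$ denotes evaluation at $F_0$.

Let $\Sigma(F)$ be the covariance matrix of $X$, with $\Sigma_0$ positive definite. With $z=x-E(X)$, we have $\Sigma(F_\varepsilon)=(1-\varepsilon)(\Sigma_0+\varepsilon zz^{\mathsf T})$, so $\Sigma^\star=zz^{\mathsf T}-\Sigma_0$. The *reduction functional* $\Lambda(F)$ is a symmetric $p\times p$ matrix, and $\Lambda_0$ has rank $q$.

For symmetric matrices $\Sigma$ and $\Lambda$ with $\Sigma$ positive definite, let $\lambda_1\ge\cdots\ge\lambda_p$ be the eigenvalues of $\Sigma^{-1/2}\Lambda\Sigma^{-1/2}$, with orthonormal eigenvectors $\beta_1,\ldots,\beta_p$. The vectors $\eta_i=\Sigma^{-1/2}\beta_i$ satisfy

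$$\Lambda\eta_i=\lambda_i\Sigma\eta_i,\qquad \eta_i^{\mathsf T}\Sigma\eta_i=1. \tag{2.1}$$

We write $\lambda_i(F)$ and $\eta_i(F)$ when the matrices are $\Sigma(F)$ and $\Lambda(F)$. Put $\eta(F)=(\eta_1(F),\ldots,\eta_q(F))$ and $\beta_0=(\beta_{01},\ldots,\beta_{0q})$.

As in [6], the nonzero eigenvalues at $F_0$ are taken to be the first $q$. This is automatic if $\Lambda_0$ is positive semidefinite. Otherwise only the labels change, since the proof treats one simple eigenvalue at a time. Signs are fixed by

$$\eta_{0i}^{\mathsf T}\Sigma_0\eta_i\ge0. \tag{2.2}$$

Any convention that makes $\eta(F_\varepsilon)$ continuous at $\varepsilon=0$ satisfies (2.2) for small $\varepsilon$.

The *estimation functional* $\Phi(F,\eta)\in\mathbb R^s$ is the parameter fitted with predictors $\eta^{\mathsf T}X$. The *composite functional* is $T(F)=\Phi[F,\eta(F)]$, and $\theta_0=T(F_0)$. Define the mixed difference

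$$\Delta(F)=\Phi[F,\eta(F)]-\Phi(F,\eta_0)-\Phi[F_0,\eta(F)]+\theta_0 .$$

This gives the usual decomposition of a two-step estimator (compare Newey and McFadden [10]):

$$T(F)-\theta_0=\{\Phi(F,\eta_0)-\theta_0\}+\{\Phi[F_0,\eta(F)]-\theta_0\}+\Delta(F). \tag{2.3}$$

We call $\Phi$ *jointly differentiable* at $(x,y)$ if the map $(\varepsilon,\eta)\mapsto\Phi(F_\varepsilon,\eta)$, $\varepsilon\geq0$, is differentiable at $(0,\eta_0)$.

2.2. *Influence function and asymptotic distribution.* From now on, write $S=\Sigma_0^{-1/2}$ and $M=S\Lambda_0S$. We use the identity $\operatorname{vec}(PQR)=(R^{\mathsf T}\otimes P)\operatorname{vec}(Q)$ and one standard fact.

LEMMA 1. *If $(\Sigma,\Lambda)\to(\Sigma_0,\Lambda_0)$, then $\lambda_i\to\lambda_{0i}$ for each $i$.*

PROOF. The min–max formula (Horn and Johnson [4], Section 4.2) states that

$$\lambda_i=\max_{\dim V=i}\ \min_{v\in V,\ \|v\|=1}\ \frac{v^{\mathsf T}\Lambda v}{v^{\mathsf T}\Sigma v},$$

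and the quotient converges uniformly on the unit sphere. □

THEOREM 1. *Assume the conditions of Theorem 1 of* [6]:

(C1) *The functionals $F\mapsto\Lambda(F)$ and, for each fixed $\eta$, $F\mapsto\Phi(F,\eta)$ are Hadamard differentiable. Their influence functions $\Lambda^\star$ and $\Phi^\star$ have mean zero and finite variance.*

(C2) *The map $\eta\mapsto\Phi(F_0,\eta)$ is differentiable.*

(C3) *The nonzero eigenvalues of $M$ are distinct.*

*Let $D=\partial\Phi(F_0,\eta_0)/\partial\operatorname{vec}(\eta)^{\mathsf T}$ and $C=(A,B)$, where*

$$\begin{aligned}
A&=-\big[\beta_0^{\mathsf T}\otimes I_p+(I_q\otimes S)H(S\Lambda_0\otimes I_p+I_p\otimes S\Lambda_0)\big]\big(\Sigma_0\otimes\Sigma_0^{1/2}+\Sigma_0^{1/2}\otimes\Sigma_0\big)^{-1},\\
B&=(I_q\otimes S)H(S\otimes S),\\
H&=(H_1^{\mathsf T},\ldots,H_q^{\mathsf T})^{\mathsf T},\qquad H_i=\beta_{0i}^{\mathsf T}\otimes R_i,\qquad R_i=\sum_{j=1,\,j\ne i}^p\frac{\beta_{0j}\beta_{0j}^{\mathsf T}}{\lambda_{0i}-\lambda_{0j}},
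\end{aligned}$$

*and put*

$$\psi(x,y)=\Phi^\star(x,y,\eta_0)+DC\begin{pmatrix}\operatorname{vec}[\Sigma^\star(x,y)]\\ \operatorname{vec}[\Lambda^\star(x,y)]\end{pmatrix}.$$

*Then the following statements hold.*

(1) *The influence function $\eta^\star$ exists, and $\operatorname{vec}(\eta^\star)=A\operatorname{vec}(\Sigma^\star)+B\operatorname{vec}(\Lambda^\star)$.*

(2) *We have $T(F_\varepsilon)=\theta_0+\varepsilon\psi(x,y)+\Delta(F_\varepsilon)+o(\varepsilon)$. Hence $T^\star(x,y)$ exists and equals $\psi(x,y)$ if and only if $\Delta(F_\varepsilon)=o(\varepsilon)$. This is the case whenever $\Phi$ is jointly differentiable at $(x,y)$.*

PROOF. The matrix inverted in $A$ is positive definite, so we may define $U$ by

$$\operatorname{vec}(U)=-\big(\Sigma_0\otimes\Sigma_0^{1/2}+\Sigma_0^{1/2}\otimes\Sigma_0\big)^{-1}\operatorname{vec}(\Sigma^\star). \tag{2.4}$$

Thus $U$ is the unique solution of $\Sigma_0^{1/2}U\Sigma_0+\Sigma_0U\Sigma_0^{1/2}=-\Sigma^\star$. It is symmetric, because $U^{\mathsf T}$ is also a solution. Multiplying by $S$ on the left and right gives $U\Sigma_0S+S\Sigma_0U+S\Sigma^\star S=0$. Put

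$$W=S+\varepsilon U,\qquad N=U\Lambda_0S+S\Lambda_0U+S\Lambda^\star S .$$

Then $W$ is symmetric and, for small $\varepsilon$, invertible. Multiplying out,

$$W\Sigma(F_\varepsilon)W=I_p+o(\varepsilon),\qquad W\Lambda(F_\varepsilon)W=M+\varepsilon N+o(\varepsilon).$$

Fix $i\le q$, and write $\lambda=\lambda_i(F_\varepsilon)$ and $\eta_i(F_\varepsilon)=Wb$. By Lemma 1, $\lambda\to\lambda_{0i}$. The normalization in (2.1), and the eigenvalue equation multiplied on the left by $W$, become

$$\|b\|^2=1+o(\varepsilon),\qquad(\lambda I_p-M)b=\varepsilon Nb+o(\varepsilon). \tag{2.5}$$

Take the inner product of the second equation with $\beta_{0j}$, $j\ne i$. Since $\lambda-\lambda_{0j}$ tends to $\lambda_{0i}-\lambda_{0j}$, which is nonzero by (C3),

$$\beta_{0j}^{\mathsf T}b=\varepsilon\,\frac{\beta_{0j}^{\mathsf T}Nb}{\lambda_{0i}-\lambda_{0j}}+o(\varepsilon). \tag{2.6}$$

These coordinates of $b$ are $O(\varepsilon)$, so the first equation in (2.5) gives $(\beta_{0i}^{\mathsf T}b)^2=1+o(\varepsilon)$. By (2.2), $0\le\beta_{0i}^{\mathsf T}S^{-1}Wb=\beta_{0i}^{\mathsf T}b+O(\varepsilon)$, and therefore $\beta_{0i}^{\mathsf T}b=1+o(\varepsilon)$. In particular $b\to\beta_{0i}$, so we may replace $b$ by $\beta_{0i}$ on the right of (2.6). Hence $b=\beta_{0i}+\varepsilon R_iN\beta_{0i}+o(\varepsilon)$, and

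$$\eta_i(F_\varepsilon)=Wb=\eta_{0i}+\varepsilon\,(U\beta_{0i}+SR_iN\beta_{0i})+o(\varepsilon). \tag{2.7}$$

Stacking the $q$ columns and using the definition of $N$, we get

$$\begin{aligned}
\operatorname{vec}(\eta^\star)&=(\beta_0^{\mathsf T}\otimes I_p)\operatorname{vec}(U)+(I_q\otimes S)H\operatorname{vec}(N),\\
\operatorname{vec}(N)&=(S\Lambda_0\otimes I_p+I_p\otimes S\Lambda_0)\operatorname{vec}(U)+(S\otimes S)\operatorname{vec}(\Lambda^\star).
\end{aligned}$$

With (2.4), this is statement (1).

Now set $F=F_\varepsilon$ in (2.3). The first term in braces is $\varepsilon\Phi^\star(x,y,\eta_0)+o(\varepsilon)$ by (C1). The second is $\varepsilon D\operatorname{vec}(\eta^\star)+o(\varepsilon)$ by (C2) and statement (1). This proves the expansion in (2), and with it the equivalence. If $\Phi$ is jointly differentiable, expand the terms of $\Delta(F_\varepsilon)$ at $(0,\eta_0)$. The constant and linear parts cancel, leaving $o(\varepsilon+\|\eta(F_\varepsilon)-\eta_0\|)=o(\varepsilon)$. □

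From (C1) we used only that $\Lambda^\star$ and $\Phi^\star(\cdot,\cdot,\eta_0)$ exist at the given point. The zero eigenvalue may have any multiplicity.

The same calculation gives the asymptotic distribution, which is the counterpart of Corollary 1 of [6]. Let $F_n$ be the empirical distribution of an i.i.d. sample from $F_0$, and let $E_n$ denote the sample average. As in [6], we work with the linear expansion

$$R(F_n)=R(F_0)+E_n(R^\star)+o_P(n^{-1/2}). \tag{2.8}$$

COROLLARY 1. *Assume* (C1)–(C3) *and $E\|X\|^4<\infty$. Suppose that $\Lambda$ and $\Phi(\cdot,\eta_0)$ satisfy* (2.8), *and that $\Delta(F_n)=o_P(n^{-1/2})$. Then*

$$\sqrt n\,[T(F_n)-\theta_0]\xrightarrow{\mathcal D}N\big(0,\operatorname{var}[\psi(X,Y)]\big).$$

PROOF. The proof of statement (1) applies unchanged to any sequence of symmetric pairs $(\Sigma_0,\Lambda_0)+\varepsilon(\Sigma^\star,\Lambda^\star)+o(\varepsilon)$, $\varepsilon\downarrow0$, with arbitrary symmetric $\Sigma^\star$ and $\Lambda^\star$. Every sequence of pairs tending to $(\Sigma_0,\Lambda_0)$, and distinct from it, has a subsequence of this form: take $\varepsilon$ to be the distance to the limit and use compactness of the unit sphere. So $\operatorname{vec}(\eta)$ is a differentiable function of $(\Sigma,\Lambda)$ at $(\Sigma_0,\Lambda_0)$, with derivative $C$.

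The sample covariance matrix satisfies (2.8), and $E_n(\Sigma^\star)$ and $E_n(\Lambda^\star)$ are $O_P(n^{-1/2})$. Hence $\eta$ satisfies (2.8) as well. By (2.3) and (C2), $T(F_n)=\theta_0+E_n(\psi)+o_P(n^{-1/2})$, and the central limit theorem applies. □

**3. Joint differentiability for estimating equations.** Suppose that $\Phi(F,\eta)$ is a root $\theta$ of $\int g(\theta,\eta^{\mathsf T}X,Y)\,dF=0$, where $g$ takes values in $\mathbb R^s$. Let $G(\theta,\eta)=E[g(\theta,\eta^{\mathsf T}X,Y)]$. The standard linearization of this equation gives joint differentiability under the usual conditions.

PROPOSITION 1. *Suppose that $\Phi(F_\varepsilon,\eta)\to\theta_0$ as $(\varepsilon,\eta)\to(0,\eta_0)$. Suppose also that, at $(\theta_0,\eta_0)$, the function $G$ is differentiable with $G_\theta=\partial G/\partial\theta^{\mathsf T}$ nonsingular, and $(\theta,\eta)\mapsto g(\theta,\eta^{\mathsf T}x,y)$ is continuous. Then $\Phi$ is jointly differentiable at $(x,y)$.*

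PROOF. Put $u=\Phi(F_\varepsilon,\eta)-\theta_0$, $v=\operatorname{vec}(\eta-\eta_0)$, $g_0=g(\theta_0,\eta_0^{\mathsf T}x,y)$ and $G_\eta=\partial G(\theta_0,\eta_0)/\partial\operatorname{vec}(\eta)^{\mathsf T}$. Since $G(\theta_0,\eta_0)=0$, the equation $(1-\varepsilon)G+\varepsilon g=0$ gives

$$G_\theta u+G_\eta v+\varepsilon g_0=o(\|u\|+\|v\|+\varepsilon).$$

As $G_\theta$ is nonsingular, $\|u\|=O(\|v\|+\varepsilon)$. Hence $u=-G_\theta^{-1}(G_\eta v+\varepsilon g_0)+o(\|v\|+\varepsilon)$. □

The function $g$ itself need not be differentiable. For quantile regression with a continuously differentiable regression function $m$, the continuity condition holds whenever $y\ne m(\eta_0^{\mathsf T}x,\theta_0)$.

**4. Necessity of the two corrections.** Both counterexamples use the following model, with $p=2$ and $q=1$. Let $Z_1,Z_2$ be independent and uniform on $[-\sqrt3,\sqrt3]$. Put $X=\Sigma_0^{1/2}(Z_1,Z_2)^{\mathsf T}$ and $Y=Z_1$, where

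$$\Sigma_0^{1/2}=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad S=\begin{pmatrix}1&-1\\-1&2\end{pmatrix}.$$

The sample space is the compact support of $(X,Y)$. Let $\Lambda(F)=\operatorname{cov}_F(X,Y)\operatorname{cov}_F(X,Y)^{\mathsf T}$. This is a polynomial in moments of bounded variables, so it satisfies (C1). With $e_1,e_2$ the standard basis,

$$\Lambda_0=\begin{pmatrix}4&2\\2&1\end{pmatrix},\qquad M=e_1e_1^{\mathsf T},\qquad \beta_{01}=e_1,\qquad R_1=e_2e_2^{\mathsf T},\qquad \eta_0=\begin{pmatrix}1\\-1\end{pmatrix}.$$

Thus (C3) holds. Moreover $Y=\eta_0^{\mathsf T}X$, and $\eta_0$ spans the central subspace.

4.1. *The order of the factors.* Take $\Phi(F,\eta)=\eta$, so that $\Phi^\star=0$, $D=I_2$ and $\Delta=0$. At $(x,y)=(0,0)$ we have $\Sigma(F_\varepsilon)=(1-\varepsilon)\Sigma_0$ and $\Lambda(F_\varepsilon)=(1-\varepsilon)^2\Lambda_0$. Directly from (2.1), $T(F_\varepsilon)=(1-\varepsilon)^{-1/2}\eta_0$, so $T^\star=(1/2,-1/2)^{\mathsf T}$. This agrees with (2.7), in which $U=S/2$ and $N=-M$.

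The matrix $A$ printed in [6] has $I_p\otimes\Lambda_0S$ in place of $I_p\otimes S\Lambda_0$. This adds

$$SR_1(\Lambda_0S-S\Lambda_0)Ue_1=(-1/2,\,1)^{\mathsf T},$$

and gives the incorrect value $(0,1/2)^{\mathsf T}$. By continuity in $(x,y)$, the discrepancy persists on a set of positive probability. The two versions of $A$ coincide when $\Sigma_0$ and $\Lambda_0$ commute. This includes the simulation models of [6], where $\Sigma_0=I_p$.

4.2. *Separate differentiability.* We use the textbook function $f(a,c)=a^2c/(a^2+c^2)$, with $f(0,0)=0$. It is continuous, homogeneous of degree one and smooth in each variable separately. Let

$$\Phi(F,\eta)=f[a(F),c(\eta)],\qquad a(F)=1-\int Y^2\,dF,\qquad c(\eta)=\eta^{\mathsf T}\Sigma_0\eta-1 .$$

We have $a(F_0)=0$, and both $f$ and $\partial f/\partial a$ vanish at $(0,c)$ for every $c$. So (C1) and (C2) hold, with $\Phi^\star=0$ for every $\eta$ and $D=0$. With either version of $A$, the formula predicts $T^\star=0$.

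However, $a(F_\varepsilon)=\varepsilon(1-y^2)$. By (2.1) and the relation $\eta_0^{\mathsf T}x=y$,

$$c[\eta(F_\varepsilon)]=-\eta(F_\varepsilon)^{\mathsf T}[\Sigma(F_\varepsilon)-\Sigma_0]\eta(F_\varepsilon)=\varepsilon(1-y^2)+o(\varepsilon).$$

Therefore $T^\star(x,y)=f(1-y^2,1-y^2)=(1-y^2)/2$, which is nonzero almost surely. Conditions (C1)–(C3) alone do not make $\Delta(F_\varepsilon)$ negligible.

**5. Conclusions.** The matrix $C$ of Kim et al. [6], with one product reversed, is the vectorized form of the expansion (2.7). That expansion follows from one linear change of variables and one comparison of coordinates. The proof differentiates no matrix square root and no eigenvalue. It uses no implicit function theorem or contour integral, and no prior continuity or differentiability of the eigenvectors. Under (C1)–(C3), the only further requirement for the corrected formula is $\Delta(F_\varepsilon)=o(\varepsilon)$. This is the condition to check when a new estimation method is added to the framework.
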